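# Strongly Adaptive Online Conformal Prediction in Every Parametrization at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods certify their prediction sets through regret in the quantile loss of a radius. Relabeling the radius by an increasing map changes neither the sets nor their coverage, but it does change the regret. We give an algorithm that uses only the ranks of past scores and is strongly adaptive under *every nondecreasing transformation of the radius simultaneously*. On each interval of length $k$ in any real sequence, its expected regret is $O(D\sqrt{k\log T})$, where $D$ is the local range of the transformed scores. It needs no bound on the scores, no grid and no smoothness. It also has near-optimal conditional coverage in every round under unknown drift, and a variant is exactly valid for exchangeable data. We then prove that regret in every parametrization is incompatible with long-run coverage on arbitrary sequences. For scores with $N$ possible values, requiring both costs $\sqrt{T\log N}$, up to factors logarithmic in $T$.

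## 1 Introduction

A conformal predictor picks one set from a nested family by choosing a radius. In the classical method, the radius is an order statistic of past scores (Vovk et al., 2005). The method therefore needs no bound on the scores, and it returns the same sets whether a ball is indexed by its diameter, its volume or its log-volume.

Online conformal prediction handles distribution shift by learning the radius with the quantile loss (Gibbs and Candès, 2021, 2024). Long-run coverage alone can be met by useless sets, so regret serves as the evidence that the sets are informative. Bhatnagar et al. (2023) made this evidence local. Their algorithm SAOCP has regret $O(D\sqrt{k\log T})$ on every interval of length $k$, provided the scores lie in a known range $[0,D]$.

This guarantee depends on how the family is indexed. If every score is $0$, the radii $t^{-1/2}$ have small regret, even when every positive radius gives a huge set. The choice also matters in practice: Bhatnagar et al. found that the FACI algorithm behaves differently when it learns a score threshold than when it learns a quantile level. The global bound $D$ is a further limitation. If the scores are of order $1$ in one period and of order $100$ in another, the guarantee charges both periods at scale $100$.

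We show that strong adaptivity requires no choice of scale, and we determine what must be given up in exchange.

- We introduce the *Rank Cascade*, whose only inputs are $\alpha$ and $T$ (Section 3). Its core is a strongly adaptive learner for two actions that is *monotone* in its past inputs.
- We prove that one run has near-optimal strongly adaptive and dynamic regret in every parametrization, at the local scale of the scores (Theorem 4.1).
- We bound its conditional coverage error in every round under unknown drift, with no density assumption (Theorem 4.3). A variant has exact coverage under exchangeability (Corollary 4.4).
- We prove that no algorithm combines sublinear regret in every parametrization with long-run coverage on all sequences (Theorem 4.5). On a grid the two are compatible, and we find the price up to logarithmic factors in $T$ (Proposition 4.6).

### 1.1 Related work

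**Conformal prediction under distribution shift.** Zhang et al. (2024) and Liu et al. (2026) avoid a known score range, with discounted or whole-horizon guarantees in one parametrization. Liu et al. note the known range as a limitation of SAOCP. For independent drifting data, Han et al. (2024) prove a per-round oracle inequality for adaptive windows, and Liang et al. (2026) obtain minimax cumulative rates. Theorem 4.3 shows that the Rank Cascade satisfies an inequality of the form of Han et al. Gui et al. (2026) study a different cost of long-run coverage, paid in conditional coverage on i.i.d. data.

**Many losses at once.** The transformed quantile losses are, under mild regularity, all the consistent scoring functions for a quantile (Gneiting, 2011). Each is a mixture of threshold losses (Ehm et al., 2016). For binary outcomes, Kleinberg et al. (2023) obtain whole-horizon regret for all bounded proper losses by running Hedge at each threshold and joining the decisions through monotonicity. We use that reduction, which is also the principle behind stack filters (Wendt et al., 1986). Kim et al. (2026) give online quantile forecasts that compete with a class of predictors on all sufficiently smooth proper losses. Our comparators do not use covariates, but our bounds hold on every interval and need no smoothness.

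**Strongly adaptive online learning.** Existing methods aggregate experts (Daniely et al., 2015; Jun et al., 2017) or combine learners across time scales (Kapralov and Panigrahy, 2011; Daniely and Mansour, 2019; Cutkosky, 2020). Their updates depend on the predictions of other components, and we know of no monotonicity guarantee for them. We keep the idea of one component per scale. Each of ours is an autonomous CUSUM statistic (Page, 1954), and short scales take priority as in the method of Lepski (1990). To our knowledge, the regret analysis of such a rule is new.

## 2 Preliminaries

At time $t\in[T]$ we choose a radius $\hat s_t\in[-\infty,\infty]$ and output the set $\hat C_t(X_t,\hat s_t)$ from a nested family. We then observe the score $S_t\in\mathbb R$, the smallest radius that covers the label. The miscoverage indicator is $\mathrm{err}_t=\mathbf 1\{S_t>\hat s_t\}$, and its target frequency is $\alpha\in(0,1)$. We write $v=\alpha(1-\alpha)$ and assume $T\ge4$.

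**Parametrizations.** A parametrization is any nondecreasing $h:\mathbb R\to\mathbb R$, extended to $\pm\infty$ by limits. Its loss is
$$\ell_h(S,s)=\max\{(1-\alpha)(h(S)-h(s)),\ \alpha(h(s)-h(S))\}.$$
The identity gives the usual quantile loss. In general, $\ell_h(S,s)/\alpha+h(S)=h(s)+(h(S)-h(s))_+/\alpha$. Thus if $h(s)$ is the size of the set with radius $s$, the loss measures size plus a penalty for missing.

For an interval $I=[\tau,\tau+k-1]$ and real comparators $(u_t)_{t\in I}$, define
$$\Lambda=\sum_{t\in I}\ell_h(S_t,u_t),\qquad P=\sum_{t=\tau+1}^{\tau+k-1}|h(u_t)-h(u_{t-1})|,\qquad D_h(I)=\max_{t\in I}h(S_t)-\min_{t\in I}h(S_t).$$

**Thresholds.** Each $\theta\in\mathbb R$ defines a game with two actions: put the radius above $\theta$ ($b=1$) or not ($b=0$). Its signal and loss are
$$z_t(\theta)=\mathbf 1\{S_t>\theta\}-\alpha,\qquad \ell_t^\theta(b)=(1-\alpha)\mathbf 1\{S_t>\theta\}-b\,z_t(\theta).\tag{1}$$
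The loss is nonnegative for $b\in[0,1]$. Every $\ell_h$ is a mixture of these losses, so it suffices to play all the games well. The difficulty is that the actions must come from one radius, and hence must be nonincreasing in $\theta$.

## 3 The Rank Cascade

Set $L=3\ln T$ and $J=\lceil\log_2T\rceil$. Layer $i\in[J]$ has rate $\eta_i=2^{-i-1}$ and sign $\chi_i=(-1)^{i+1}$. A positive layer collects evidence that $\theta$ is too small, and a negative layer collects evidence that it is too large. Let $A$ be the distribution function of the standard logistic law conditioned on $(-L,L)$.

> **Algorithm 1 (Rank Cascade).** Start from $w_{1,i}(\theta)=0$ for all $i$ and $\theta$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_1,\dots,\xi_J$ independently from $A$. Layer $i$ *fires* at $\theta$ if $w_{t,i}(\theta)>\xi_i$.
> 2. Let $\sigma_t(\theta)=0$ if the first layer that fires at $\theta$ is negative. Let $\sigma_t(\theta)=1$ if it is positive or if no layer fires.
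> 3. Output $\hat s_t=\inf\{\theta:\sigma_t(\theta)=0\}$.
> 4. Observe $S_t$ and, with $z=z_t(\theta)$, update
> $$w_{t+1,i}(\theta)=\operatorname{clip}_{[-3L,3L]}\big(w_{t,i}(\theta)+\chi_i\eta_iz-\eta_i^2z^2\big).\tag{2}$$

The radius is $\pm\infty$ or a past score, selected using ranks alone. After
$$m=\lceil37L/v\rceil$$
rounds, it always lies between the smallest and largest of the last $m$ scores. These facts are proved in Appendix A.

**Running time.** Each $w_{t,i}$ is a monotone step function of $\theta$. An update inserts one breakpoint, adds constants on two ranges and overwrites at most two ranges. With a balanced search tree for each layer, a round takes $O(\log^2T)$ operations.

## 4 Theory

### 4.1 Strongly Adaptive Regret

Let $I^+$ be the interval $I$ together with the $m$ rounds before it. If $\tau\le m$, set $D_h(I^+)=h(\infty)-h(-\infty)$. The proof of the following theorem is in Appendix B.1.

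**Theorem 4.1 (Regret in every parametrization).** For every real score sequence, interval $I$, parametrization $h$, comparator sequence $(u_t)$ and $\varepsilon\in(0,1]$, Algorithm 1 satisfies
$$\sum_{t\in I}\mathbb E\,\ell_h(S_t,\hat s_t)\le(1+\varepsilon)\Lambda+\frac{1000L}{\varepsilon}\big(D_h(I^+)+P\big).\tag{3}$$
In particular, with $k=|I|$,
$$\sum_{t\in I}\mathbb E\,\ell_h(S_t,\hat s_t)-\min_u\sum_{t\in I}\ell_h(S_t,u)=O\Big(D_h(I^+)\min\big\{k,\ \sqrt{vk\log T}+\log T\big\}\Big).\tag{4}$$

The expectation is over the noise drawn in round $t$ only. The states do not depend on that noise, so (3) also holds along every path produced by an adaptive adversary. Both $h$ and $(u_t)$ may be chosen in hindsight. For $k\ge1/v$, the bound (4) is optimal up to logarithmic factors, because i.i.d. two-valued scores force regret $\Omega(D_h\sqrt{vk})$ even for one known $h$.

**Comparison with SAOCP.** For scores in $[0,D]$, taking $h$ to be clipping to $[0,D]$ recovers the rate $O(D\sqrt{k\log T})$ without knowledge of $D$. All other parametrizations come at the same rate, and $D$ is replaced by the local range. If only the usual quantile loss matters, convexity shows that the deterministic radius $\mathbb E\hat s_t$ obeys the same bounds after round $m$.

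**Dynamic regret.** Optimizing $\varepsilon$ in (3) gives dynamic regret
$$O\Big(\sqrt{(D_h(I^+)+P)\Lambda\log T}+(D_h(I^+)+P)\log T\Big).$$
The parametrization may move as well.

**Corollary 4.2 (Moving parametrizations).** Let $(h_t)_{t\in I}$ be bounded parametrizations, and let $V$ be the sum of the total variations of the functions $h_t-h_{t-1}$. Then (3) holds for the losses $\ell_{h_t}$, with $D_h(I^+)+P$ replaced by
$$D_{h_\tau}(I^+)+V+\sum_{t>\tau}|h_t(u_t)-h_t(u_{t-1})|.$$

The quantile-level parametrization of Gibbs and Candès (2021) is $h_t(x)=|\{i<t:S_i<x\}|/(t-1)$. Suppose the scores are distinct, and let $u_t$ be the empirical quantile of the past at a fixed level. Then $h_t(u_t)$ is within $O(1/t)$ of that level, and the displayed quantity is $O(\log T)$. So one run has regret $\tilde O(\sqrt k)$ in both of the parametrizations that Bhatnagar et al. compare experimentally.

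### 4.2 Coverage

Suppose the scores are independent with continuous distribution functions $F_t$. Then $F_t(\hat s_t)$ is the coverage probability in round $t$, given the past and the noise. Let $Q_t$ be the quantile function, with $Q_t(\beta)=-\infty$ for $\beta\le0$ and $Q_t(\beta)=\infty$ for $\beta\ge1$. Define
$$\Delta_k=28\sqrt{vL/k}+192L/k.$$

**Theorem 4.3 (Coverage in every round).** With probability at least $1-T^{-2}$, for all $1\le k<t\le T$,
$$\min_{t-k\le i<t}Q_i(1-\alpha-\Delta_k)\le\hat s_t\le\max_{t-k\le i<t}Q_i(1-\alpha+\Delta_k).\tag{5}$$
On the same event,
$$|F_t(\hat s_t)-(1-\alpha)|\le\min_{k<t}\Big\{\Delta_k+\max_{t-k\le i<t}\|F_i-F_t\|_\infty\Big\}.$$

Thus $k$ rounds after an unknown change point, the coverage error is $\tilde O(k^{-1/2})$. Bhatnagar et al. (2023, Appendix C) allow dependent data, but need upper and lower density bounds and obtain at best $\tilde O(k^{-1/4})$ on average over an interval.

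**Corollary 4.4 (Exact validity).** A rank-based variant of Algorithm 1 has $\mathbb P(\mathrm{err}_t=1)=\alpha$ for every $t$ whenever the scores are exchangeable and almost surely distinct. On arbitrary sequences, its expected regret is $O(v^{-1}D_h(I^+)\sqrt{|I|\log T})$ for all $I$ and $h$.

Both results are proved in Appendix B.2.

### 4.3 The Price of Coverage on Arbitrary Sequences

Algorithm 1 does not have long-run coverage on all sequences. For example, after round $m$ it misses every term of an increasing sequence. The next theorem shows that no other algorithm can repair this and keep the regret guarantee, even if it uses the values of the scores.

**Theorem 4.5 (Lower bound).** For each $\alpha$ there are $c>0$ and $n_0$ such that the following holds for all integers $n\ge n_0$ and $K\ge1$, with $T=nK$. For any randomized algorithm, there are a fixed sequence of integer scores in $[0,(\log_2n)^K]$ and a parametrization $h(x)=\mathbf 1\{x>\theta\}$ such that either
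$$\mathbb E\sum_{t=1}^T(\mathrm{err}_t-\alpha)\ge c\sqrt{KT}$$
or
$$\mathbb E\sum_{t=1}^T\ell_h(S_t,\hat s_t)-\min_u\sum_{t=1}^T\ell_h(S_t,u)\ge\frac{c\sqrt{KT}}{\log_2n}.$$

Take $n=n_0$ and rescale the scores to $[0,1]$. Both bounds are then linear in $T$. Hence *every algorithm whose coverage error vanishes uniformly over score sequences in $[0,1]$ has linear regret in some bounded parametrization*.

If the scores can take $N$ values, with $\log N\le T$, the theorem gives $\sqrt{T\log N}$ up to logarithmic factors in $T$. This order is attained by the multiobjective method of Lee et al. (2022) with the weights of Cesa-Bianchi et al. (2007). As usual for discrete scores, we let the algorithm declare in advance whether a tie $S_t=\hat s_t$ is covered.

**Proposition 4.6 (Upper bound on a grid).** For integer scores, let $N=\max\{2,|S_1|,\dots,|S_T|\}$. There is an algorithm that does not know $N$ and has the following guarantees for some $L'=O(\log NT)$. With probability at least $1-1/T$, for all $I$, $h$, $(u_t)$ and $\varepsilon\in(0,1]$,
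$$\Big|\sum_{t\in I}(\mathrm{err}_t-\alpha)\Big|=O\big(\sqrt{v|I|L'}+L'\big),$$
$$\sum_{t\in I}\ell_h(S_t,\hat s_t)\le(1+\varepsilon)\Lambda+O\Big(\frac{L'}{\varepsilon}\big(D_h(I)+P\big)+L'\big(h(2N)-h(-2N)\big)\Big).$$

The proofs are in Appendices B.3 and B.4.

## 5 Conclusion

Ranks suffice for strongly adaptive regret under every consistent quantile loss, together with per-round coverage under drift. Coverage on arbitrary sequences is the requirement that forces a choice of resolution. We have not optimized constants or run experiments. The logarithmic gap in Section 4.3 remains open, as does the case where set size depends arbitrarily on the covariates.

## References

- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Bhatnagar, H. Wang, C. Xiong, Y. Bai. Improved online conformal prediction via strongly adaptive online learning. ICML, 2023.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
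- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. ALT, 2019.
- W. Ehm, T. Gneiting, A. Jordan, F. Krüger. Of quantiles and expectiles. JRSS B, 2016.
- I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.
- I. Gibbs, E. Candès. Conformal inference for online prediction with arbitrary distribution shifts. JMLR, 2024.
- T. Gneiting. Making and evaluating point forecasts. JASA, 2011.
- Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- E. Han, C. Huang, K. Wang. Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516, 2024.
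- K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
- H. Kim, I. Gibbs, M. W. Mahoney, R. J. Tibshirani. Online quantile omniprediction for proper losses. arXiv:2610.21342, 2026.
- R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng. U-calibration: forecasting for an unknown agent. COLT, 2023.
- D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization. NeurIPS, 2022.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.
- J. Liang, Z. Ren, Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
- T. Liu, E. Dobriban, F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
- E. S. Page. Continuous inspection schemes. Biometrika, 1954.
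- V. Vovk, A. Gammerman, G. Shafer. Algorithmic Learning in a Random World. Springer, 2005.
- P. Wendt, E. Coyle, N. Gallagher. Stack filters. IEEE Trans. ASSP, 1986.
- Z. Zhang, D. Bombara, H. Yang. Discounted adaptive online learning: towards better regularization. ICML, 2024.

## Appendix A. Basic Properties of the Rank Cascade

**Lemma A.1 (Monotonicity).** We have $\sigma_t(\theta)=\mathbf 1\{\hat s_t>\theta\}$ for all $\theta$. The radius is $\pm\infty$ or a past score, and the choice depends only on the noise and the ranks of $S_1,\dots,S_{t-1}$.

*Proof.* The map $x\mapsto x-x^2$ is increasing on $[-1/4,1/4]$. By induction in (2), $\chi_iw_{t,i}$ is therefore nondecreasing in each past signal. The output $\sigma_t$ is nondecreasing in each $\chi_iw_{t,i}$. It is thus a monotone function of the bits $\mathbf 1\{S_i>\theta\}$, $i<t$. As a function of $\theta$, it is nonincreasing and right-continuous, and can jump only at a past score. ∎

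**Lemma A.2 (Locality).** For $t>m$, we have $\min_{t-m\le i<t}S_i\le\hat s_t\le\max_{t-m\le i<t}S_i$.

*Proof.* Suppose these $m$ scores are all at most $\theta$. Before clipping, each of the $m$ updates lowers $w_1$ by at least $\alpha/4$ and raises $w_2$ by at least $7\alpha/64$. Both totals exceed $4L$, so $w_{t,1}\le-L$ and $w_{t,2}\ge L$. Layer 1 is silent and layer 2 fires, so $\sigma_t(\theta)=0$.

If the scores all exceed $\theta$, each update raises $w_1$ by at least $3(1-\alpha)/16$. Then $w_{t,1}\ge L$ and $\sigma_t(\theta)=1$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1 and Corollary 4.2

Fix $\theta$ and let $p_t=\mathbb P(\sigma_t(\theta)=1)$. We first deduce from Lemma B.1 below that, for every interval $I$ and $b\in\{0,1\}$,
$$\sum_{t\in I}\ell_t^\theta(p_t)\le(1+\varepsilon)\sum_{t\in I}\ell_t^\theta(b)+1000L/\varepsilon.\tag{6}$$
This is trivial if $\varepsilon<15/T$. Otherwise each sign has a layer with rate $\eta\in(\varepsilon/60,\varepsilon/15]$. Call the two sums in (6) $X$ and $X_b$. By (1),
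$$(b-p_t)z_t=\ell_t^\theta(p_t)-\ell_t^\theta(b),\qquad |b-p_t|z_t^2\le\ell_t^\theta(p_t)+\ell_t^\theta(b).$$
Lemma B.1 therefore gives $X-X_b\le600L/\varepsilon+1+(\varepsilon/3)(X+X_b)$, which implies (6).

Now order the finitely many values $S_t$, $u_t$ and $\pm\infty$. Choose one threshold $\theta$ strictly inside each gap, and let $\mu(\theta)$ be the increase of $h$ across that gap. With the convention $0\cdot\infty=0$, each of these values $s$ satisfies
$$\ell_h(S_t,s)=\sum_\theta\mu(\theta)\,\ell_t^\theta(\mathbf 1\{s>\theta\}).\tag{7}$$
Let $n(\theta)$ count the changes of $b_t=\mathbf 1\{u_t>\theta\}$ within $I$, so that $\sum_\theta\mu(\theta)n(\theta)=P$.

If $\tau>m$, Lemma A.2 shows that the algorithm has zero loss on $I$ at thresholds outside the range of the scores in $I^+$. Discard those thresholds. In either case, the thresholds that remain have total mass $D_h(I^+)$. At each of them, apply (6) to the $n(\theta)+1$ intervals on which $b_t$ is constant. Summing with weights $\mu(\theta)$ proves (3).

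For (4), average the losses of the constant comparators $\max_IS_t$ and $\min_IS_t$ with weights $1-\alpha$ and $\alpha$. The result is $vkD_h(I)$, so the best constant has $\Lambda\le vkD_h(I)$. Optimize $\varepsilon$, and note that each round costs at most $D_h(I^+)$.

For Corollary 4.2, the masses $\mu_t(\theta)$ depend on $t$. Write $\mu_t=\int_0^\infty\mathbf 1\{\mu_t>x\}\,dx$. For each $x$, split $\{t\in I:\mu_t>x\}$ into maximal intervals with constant $b_t$, and apply (6) to each. Such an interval begins at $\tau$, at an upward crossing of $x$, or at a change of $b_t$. The integral over $x$ of their number is therefore at most
$$\mu_\tau+\sum_{t>\tau}|\mu_t-\mu_{t-1}|+\sum_{t>\tau}\mu_t|b_t-b_{t-1}|.$$
Summing over the thresholds that remain proves the corollary. ∎

**Lemma B.1 (Regret of the cascade).** Run (2) on any signals $z_t\in[-1,1]$, and let $p_t$ be the probability of output $1$. Let $j$ be a negative layer if $b=0$, and a positive layer if $b=1$. Then every interval $I$ satisfies
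$$\sum_{t\in I}(b-p_t)z_t\le\frac{10L}{\eta_j}+5\eta_j\sum_{t\in I}|b-p_t|z_t^2+1.$$

*Proof.* Negating all signs and signals, and flipping the default output, preserves the states and replaces $p_t$ by $1-p_t$. The argument below uses neither the sign of layer 1 nor the default. So we take $b=0$.

**Step 1: a potential that counts sign changes.** Put $\nu_i=\chi_i\eta_i$ and $B_i=L/\eta_i$. Given a state $w\in\mathbb R^J$ and noise $\xi$, say that layer $i$ fires at *offset* $y\ne0$ if $w_i+\nu_iy>\xi_i$. Form a word in the letters $+$ and $-$ by listing, in order:

1. the sign of $y$;
2. the signs of the layers $i<j$ that fire at $y$;
3. a last letter, which is $+$ if layers $j,\dots,J$ alone would output $1$ at $y$, and $-$ otherwise.

An *ascent* is an adjacent pair $(-,+)$. Let $\varphi(y)$ be the number of ascents, and define
$$\Psi(w)=\mathbb E_\xi\int_{\mathbb R}\varphi(y)\,dy.$$
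We regard all layers $i\ge j$ as occupying the position of the last letter. We use three facts.

- **(a)** Inserting a letter between two others never lowers the number of ascents. Neither does changing the last letter from $-$ to $+$.
- **(b)** If $|w_i|\le3L$ and $|y|\ge4B_i$, then layer $i$ fires at $y$ exactly when $\chi_i=\operatorname{sign}y$.
- **(c)** If $|w_l|\le3L$ for all $l<i$ and $|y|\ge2B_i$, then every letter before the position of layer $i$ equals $\operatorname{sign}y$. This follows from (b), since $2B_i\ge4B_l$.

Let $w\in[-3L,3L]^J$. An ascent ends at a positive layer $i<j$ or at the last letter, for which we put $i=j$. By (b) this requires $y>-4B_i$, and by (c) it requires $y<2B_i$. Hence
$$0\le\Psi(w)\le6(B_j+B_{j-1}+B_{j-3}+\cdots)\le10L/\eta_j.\tag{8}$$
For general $w$, the same reasoning shows that $\varphi$ has bounded support, locally uniformly in $w$.

**Step 2: derivatives.** Let $p(w)$ be the probability of output $1$ in state $w$. Let $\delta_i(y)$ be the value of $\varphi(y)$ with layer $i$ forced to fire, minus its value with layer $i$ forced to be silent. The function $\mathbb E\varphi(y)$ is multilinear in the probabilities $A(w_i+\nu_iy)$. By dominated convergence, $\Psi$ is continuously differentiable and
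$$d_i:=\eta_i\,\partial_i\Psi(w)=\eta_i\int A'(w_i+\nu_iy)\,\mathbb E\delta_i(y)\,dy.$$
By (a), $\delta_i\ge0$ for $i<j$, and $\chi_i\delta_i\ge0$ for $i\ge j$.

The first two letters form an ascent exactly when $y<0$ and the cascade outputs $1$ at offset $y$. These ascents contribute $\int_{-\infty}^0p(w+y\nu)\,dy$ to $\Psi$. The contribution of all other ascents is unchanged when $w$ is translated along $\nu$. Differentiating along $\nu$ gives
$$\sum_i\chi_id_i=p.\tag{9}$$

Let $E_i$ be the event that layer $i$ is pivotal at offset $0$. This means that all earlier layers are silent, and the later layers alone would give the output opposite to that of layer $i$. Then $|\partial_ip|=A'(w_i)\mathbb P(E_i)$ whenever $|w_i|\ne L$.

Suppose that $i<j$, that $E_i$ holds and that $\chi_iy<0$. Moving to offset $y$ lowers the states of the layers with sign $\chi_i$ and raises all the others. So the earlier layers with sign $\chi_i$ stay silent, and the later layers keep their output. Both neighbors of position $i$ in the word are therefore $-\chi_i$, which gives $\delta_i(y)=1$. Integrating over this half-line,
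$$d_i\ge A(w_i)\,\mathbb P(E_i)\qquad(i<j).$$
For every $i$, we also have $p\ge\min\{A(w_i),1-A(w_i)\}\,\mathbb P(E_i)$.

The logistic distribution function $\lambda$ satisfies $\lambda'\le\min\{\lambda,1-\lambda\}$. After conditioning on $(-L,L)$, this becomes $A'\le\min\{A,1-A\}+\rho$, where $\rho=1/(e^L-1)\le1/T$. Consequently,
$$|\partial_ip|\le d_i+\rho\quad(i<j),\qquad\qquad|\partial_ip|\le p+\rho\quad(\text{all }i).\tag{10}$$

By (9), $\sum_{i\ge j}|d_i|\le p+\sum_{i<j,\ \chi_i=-1}d_i$. The signs alternate, so every negative layer $i<j$ has $\eta_i\ge4\eta_j$. Thus
$$-2\sum_{i\ge j}\eta_id_i\le2\eta_jp+\tfrac12\sum_{i<j}\eta_id_i.$$
Combine this with (10), $\sum_{i\ge j}\eta_i\le2\eta_j$ and $\sum_i\eta_i\le1/2$. The terms $\eta_id_i$ with $i<j$ cancel, leaving
$$\tfrac32\sum_i\eta_i|\partial_ip|-2\sum_i\eta_id_i\le5\eta_jp+\tfrac34\rho.\tag{11}$$

**Step 3: the update before clipping.** Fix $w$ and $z\ne0$; the case $z=0$ is trivial. For $r\in[0,1]$, define
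$$w_i(r)=w_i+r\nu_iz-(2r-r^2)\eta_i^2z^2,\qquad G(r)=\Psi(w(r))+(1-r)z\,p(w(r)).$$
Then $w(1)$ is the updated state before clipping. The function $G$ is Lipschitz, and differentiable at all but finitely many points. We have $w_i'(r)=\nu_iz-2(1-r)\eta_i^2z^2$, so $|w_i'(r)|\le\frac32\eta_i|z|$. By (9), the two terms $\pm zp$ in $G'$ cancel. Evaluating all quantities at $w(r)$ and using (11),
$$G'(r)\le(1-r)z^2\Big(\tfrac32\sum_i\eta_i|\partial_ip|-2\sum_i\eta_id_i\Big)\le(1-r)z^2\big(5\eta_jp(w(r))+\tfrac34\rho\big).$$
By (10), $\ln(p+\rho)$ changes along this path by at most $\sum_i(\eta_i+\eta_i^2)<\ln2$. Hence $p(w(r))\le2p(w)+\rho$. Integrating over $r$,
$$\Psi(w(1))-\Psi(w)\le zp(w)+5\eta_jp(w)z^2+\rho.\tag{12}$$

**Step 4: clipping does not increase $\Psi$.** Clip the coordinates in the order $1,\dots,J$, and consider coordinate $i$. Lowering it to $3L$ can only silence the layer, and only at offsets with $\chi_iy<-2B_i$. Raising it to $-3L$ can only make it fire, and only at offsets with $\chi_iy>2B_i$. Fact (c) applies at all these offsets.

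- If $i<j$, we either delete a letter or insert a copy of the preceding letter.
- If $i\ge j$ and $y>0$, every letter but the last is $+$, so there is no ascent.
- If $i\ge j$ and $y<0$, we silence a positive layer or activate a negative one. The last letter can only change from $+$ to $-$.

In no case does $\varphi(y)$ increase. So (12) holds with the clipped state in place of $w(1)$. Summing over $I$, and using (8) and $\rho|I|\le1$, proves the lemma. ∎

### B.2 Proof of Theorem 4.3 and Corollary 4.4

Fix $t$ and $k$, and write $\Delta=\Delta_k$. Let $\theta$ be the right side of (5), which we may assume is finite. In the $k$ rounds before $t$, the signals $z=z_i(\theta)$ are independent and satisfy
$$\mathbb Ez\le-\Delta,\qquad\mathbb Ez^2=v+(1-2\alpha)\mathbb Ez\le v+|\mathbb Ez|.$$
Let $j$ be the first negative layer with $\eta_j\le\Delta/(8v)$. It exists because $\Delta/(8v)\ge1/T$. Then $\eta_j\ge\min\{1/8,\Delta/(32v)\}$, so $k\eta_j\Delta\ge24L$.

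Let $W$ be either $w_j$, or $-w_i$ for a positive layer $i<j$. In each case $W$ is a walk clipped to $[-3L,3L]$. We claim that its increments $Y$ before clipping satisfy
$$\mathbb Ee^{-Y}\le1-\eta_j\Delta/4\le e^{-6L/k}.$$
For $w_j$, use $e^{x+x^2}\le1+x+2x^2$ on $|x|\le1/4$, together with $2\eta_jv\le\Delta/4$ and $2\eta_j\le1/2$. For $-w_i$, use $e^{x-x^2}\le1+x$ and $\eta_i\ge\eta_j$.

Considering the last time that the walk is clipped from above, we get
$$W_t\ge\min\Big\{-3L+\sum_{l=t-k}^{t-1}Y_l,\quad3L+\min_{t-k<s\le t}\sum_{l=s}^{t-1}Y_l\Big\}.$$
By Markov's inequality, the full sum is below $4L$ with probability at most $e^{-2L}$. Each shorter sum is below $-2L$ with probability at most $e^{-2L}$. Hence $\mathbb P(W_t<L)\le ke^{-2L}\le T^{-5}$.

If $W_t\ge L$ for all these walks, then layer $j$ fires and no earlier positive layer does. This gives $\hat s_t\le\theta$. Exchanging the signs proves the left side of (5). A union bound over layers, sides and pairs $(t,k)$ gives failure probability at most $JT^{-3}\le T^{-2}$. Applying $F_t$ to (5), and using $F_i(Q_i(\beta))=\beta$ for $\beta\in(0,1)$, proves the coverage bound.

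For the corollary, the ranks of distinct exchangeable scores are uniformly distributed. By Lemma A.1, $c_t=\mathbb P(\mathrm{err}_t=0)$ therefore has the same value as for i.i.d. uniform scores. By Theorem 4.3, $|c_t-(1-\alpha)|=O(\sqrt{L/t})$.

The maximum of the last $m$ scores has coverage at least $1-v/2$, and their minimum has coverage at most $v/2$. For $t\le m$, use $\pm\infty$ instead. Replacing $\hat s_t$ by one of these two radii, with a fixed probability of at most $2|c_t-(1-\alpha)|/v$, makes the coverage exactly $1-\alpha$. Each replacement within $I$ costs at most $D_h(I^+)$, and $\sum_{t\in I}t^{-1/2}\le2\sqrt{|I|}$. ∎

### B.3 Proof of Theorem 4.5

We use $K$ phases of length $n$, each confined to a subinterval of the previous one, as in the lower bound of Ben-David et al. (2009). Within a phase, geometrically spaced probabilities prevent the algorithm from buying coverage cheaply.

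**Construction.** Let $\delta=v/(400\sqrt n)$. Put $x_0=0$ and $x_i=2^{i+2}\delta$ for $i\ge1$, and define $M$ by $\alpha/4<x_M\le\alpha/2$. For large $n$, we have $2\le M+1\le\log_2n$.

Start with the interval $[0,(M+1)^K]$. In each phase, divide the current interval at equally spaced points $a_0<\dots<a_{M+1}$. Draw an independent hidden index $\omega$, which is $0$ with probability $1/2$ and is otherwise uniform on $[M]$. The next phase uses $[a_\omega,a_{\omega+1}]$. Let $\theta$ be the midpoint of the final interval.

Within a phase, let $\pi$ be the posterior probability that $\omega=0$. Call a round *live* if $\pi\in[0.4,0.6]$ at its start. Draw its score from $\{a_0,\dots,a_{M+1}\}$ with
$$\mathbb P(S_t>a_i)=\alpha-x_i+\gamma\quad(0\le i\le M),\qquad\gamma=\begin{cases}-\delta&\text{if live and }\omega=0,\\3\delta&\text{if live and }\omega\ge1,\\0&\text{otherwise.}\end{cases}$$
Only the two extreme masses depend on $\gamma$, and both are at least $v/4$. By Bayes' rule, the martingale $\pi$ has increments of size at most $4\delta/v=1/(100\sqrt n)$. It stops moving when the rounds cease to be live, so it always lies in $[1/3,2/3]$. By Kolmogorov's inequality, all rounds of the phase are live with probability at least $0.99$. Each index $i\ge1$ has posterior probability $(1-\pi)/M\ge1/(3M)$.

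**Cost of one round.** Let $\lambda=1/(24M)$ and
$$Z_t=\lambda(\mathrm{err}_t-\alpha)+\mathbf 1\{\hat s_t>\theta\}\big(\alpha-\mathbf 1\{S_t>\theta\}\big).$$
The second term is the regret against any $u<\theta$ when $h=\mathbf 1\{\cdot>\theta\}$.

Given the past and all hidden indices, the mean of $\alpha-\mathbf 1\{S_t>\theta\}$ is $\kappa_\omega=x_\omega-\gamma\ge0$. We have $\kappa_i\ge x_i/2$ for $i\ge1$, and $\kappa_0=\delta$ in live rounds. Also, $\hat s_t\ge a_i$ implies $\hat s_t>\theta$ whenever $\omega<i$.

Now condition only on the past scores, the indices of completed phases and $\hat s_t$. The conditional mean $\bar\gamma$ of $\gamma$ is $(3-4\pi)\delta\ge0.6\delta$ in live rounds, and $0$ otherwise. The conditional mean of $Z_t$ has the following lower bounds.

| Position of $\hat s_t$ | Lower bound |
|---|---|
| below $a_0$ | $\lambda(1-\alpha)$ |
| $[a_0,a_1)$ | $\lambda\bar\gamma$ |
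| $[a_1,a_2)$ | $\lambda\bar\gamma-8\lambda\delta+\pi\kappa_0$ |
| $[a_i,a_{i+1})$, $2\le i\le M$ | $\lambda\bar\gamma-\lambda x_i+x_i/(12M)\ge\lambda\bar\gamma$ |
| at least $a_{M+1}$ | $-\lambda\alpha+x_M/(6M)+\pi\kappa_0\ge\pi\kappa_0$ |

In a live round, $\pi\kappa_0\ge\delta/3\ge8\lambda\delta$, so every entry is at least $0.6\lambda\delta$. In other rounds, every entry is at least $-8\lambda\delta$. Hence
$$\mathbb EZ_t\ge(0.99\cdot0.6-0.01\cdot8)\lambda\delta\ge\lambda\delta/2.$$

The scores and $\theta$ are independent of the algorithm's randomness. So some fixed realization of them has $\mathbb E\sum_tZ_t\ge\lambda\delta T/2$. For that realization, either the excess miscoverage is at least $\delta T/4$ or the regret is at least $\lambda\delta T/4$. Since $\delta T=v\sqrt{KT}/400$, the theorem follows. ∎

### B.4 Proof of Proposition 4.6

Let $R_t=\max\{1,|S_1|,\dots,|S_{t-1}|\}$. The algorithm chooses an integer in $[-2R_t,2R_t]$ and a rule for ties, and it clips $S_t$ to the same range. Clipping changes a score only when $R_t$ more than doubles, which happens at most $\log_2N$ times. This changes the error count, and the total loss at each threshold, by at most $\log_2N$. We may therefore work with clipped scores.

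Consider the payoffs
$$g_t=\pm(\mathrm{err}_t-\alpha)\qquad\text{and}\qquad g_t=\ell_t^\theta(\mathbf 1\{\hat s_t>\theta\})-\ell_t^\theta(b),\quad\theta\in\mathbb Z,\ b\in\{0,1\}.$$
Create one bettor for each payoff, start time in $[T]$ and rate $\eta\in\{\eta_1,\dots,\eta_J\}$. Initial capitals sum to $1$ and are proportional to $(1+|\theta|)^{-2}$, with $\theta=0$ for the coverage payoffs. From its start time on, a bettor multiplies its capital by $1+\eta g_t$ in each round.

Suppose the law of the next clipped score were known. Playing its $(1-\alpha)$-quantile, with the tie rule randomized to give miscoverage $\alpha$, would make every payoff nonpositive in expectation. The game in each round is finite. By the minimax theorem, some mixed action makes the expected change in total capital nonpositive for every score. The algorithm plays that action.

By Ville's inequality, the total capital stays below $T$ with probability at least $1-1/T$. On this event, $\ln(1+x)\ge x-x^2$ gives
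$$\sum_{t\in I}g_t\le L'/\eta+\eta\sum_{t\in I}g_t^2,\qquad L'=\ln\big(7T^2J(1+2N)^2\big),$$
for every interval, every rate and every payoff with $|\theta|\le2N$.

For coverage, use $(\mathrm{err}_t-\alpha)^2=v+(1-2\alpha)(\mathrm{err}_t-\alpha)$, and choose $\eta$ within a factor $2$ of $\min\{1/4,\sqrt{L'/(v|I|)}\}$.

For regret, $g_t^2$ is at most the sum of the two threshold losses that define $g_t$. So (6) holds for the realized actions, with $O(L')$ in place of $1000L$. Now sum over thresholds using (7).

- Thresholds within the range of the scores in $I$ are treated as in Appendix B.1.
- At any other threshold in $[-2N,2N)$, one action has zero loss on $I$, so the algorithm loses $O(L')$.
- At thresholds outside $[-2N,2N)$, the algorithm loses nothing.

This proves the stated bound. ∎
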